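# Markets Behind Bregman Matrix Divergences: A Multivariate Bessis–Moussa–Villani Theorem for Log-Concave Returns

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Before paying a premium, one likes to know that the risk exists. In Markowitz' model [13] the question never comes up, since every covariance matrix belongs to a Gaussian market. Nock, Magdalou, Briys and Nielsen [15] proposed a model that leaves the Gaussian world. Returns form a random matrix $\mathbf W$, an allocation $\mathbf A$ earns $\mathrm{Tr}(\mathbf{AW})$, and $\mathbf W$ follows an exponential family with cumulant function $\Psi(\boldsymbol\Theta)=\mathrm{Tr}\,\psi(\boldsymbol\Theta)$. An investor with constant absolute risk aversion then pays a Bregman matrix divergence as a premium. The existence of the family is assumed.

This is a strong assumption. For scalars, it only asks that $\psi$ be the cumulant function of some law $\mu$ [1]. For matrices, even the multiples of the logdet generator are restricted, by Gindikin's theorem [9]. On Hermitian $d\times d$ matrices, and under smoothness assumptions, the family exists exactly when $\mu$ has a Pólya frequency density of order $d$ [8]. It exists for all $d$ only when $\psi$ is built from quadratic and logdet generators [16, 18]. No law of bounded returns passes this test.

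An investor, however, need not trade every matrix. Suppose that she combines $r$ portfolios $\mathbf A_1,\dots,\mathbf A_r$ and holds them over a horizon of $\tau$ independent periods. All she needs is a random vector of wealths $\boldsymbol\omega\in\mathbb R^r$ such that

$$\log \mathrm E\,e^{\langle \boldsymbol t,\boldsymbol\omega\rangle}=\tau\big(\Psi(\boldsymbol\Theta+t_1\mathbf A_1+\dots+t_r\mathbf A_r)-\Psi(\boldsymbol\Theta)\big).\tag{1}$$

For $r=1$ and $\psi=\exp$, the existence of $\boldsymbol\omega$ at all horizons is the conjecture of Bessis, Moussa and Villani [3], proved by Stahl [21]. Lieb and Seiringer [12] drew consequences that cover Bernoulli returns. Heinävaara [11] attached a positive measure to any two Hermitian matrices, and pointed out that there is no analogue for three. Recent extensions also concern pairs [6, 17]. In more variables, much is known on powers of determinants and of related polynomials [20]. Outside the quadratic and logdet cases, we know of no earlier result giving (1) for three or more arbitrary matrices of unrestricted size.

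Our main contribution is such a result. *There is an absolute constant $C$ such that, for every log-concave law of returns, (1) holds at every integer horizon $n\ge Cr$.* The matrices may have any size and need not commute (Theorems 1 and 2). The hypothesis is essentially necessary: unless some convolution power of $\mu$ is log-concave, there are three $2\times2$ allocations with no market at any integer horizon. The rate is optimal too: a horizon proportional to $r$ is required whenever $\psi'$ is not operator monotone, hence for all bounded returns (Theorem 4).

Our second contribution concerns short horizons. *The model rewards diversification for all risk-averse investors, at all horizons and in all dimensions, if and only if $\psi'$ is operator monotone.* This is also the exact condition for every pair of portfolios to have a joint law at all horizons (Theorem 3).

The proof of the main result inverts the Laplace transform at a saddle point [5]. The closest use of this idea that we know is by Barvinok and Rudelson [2], who show that a Fourier integral of a power of a determinant does not vanish. We need two further ingredients. One is a bound on the characteristic function that does not depend on $d$. The other is a positivity lemma valid for $n\ge Cr$, well below the range $n\gg r^2$ usually needed for Gaussian approximations [19]. Its proof adapts the contraction argument used for the Schwinger–Dyson equations of matrix models [10].

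Section 2 establishes the dimension-free estimates, and Sect. 3 builds the markets. Section 4 treats diversification. Section 5 proves the lower bound and reviews the usual divergences, and Sect. 6 concludes.

## 2 Bregman Matrix Divergences

Bold capitals denote matrices, Hermitian unless otherwise stated; real symmetric matrices are a special case. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^r$ or $\mathbb C^r$, and $\langle\cdot,\cdot\rangle$ for the bilinear pairing.

A *generator* is a function $\psi=\log L$, where $L(z)\doteq\int e^{zs}\mu(\mathrm ds)$ and $\mu$ is a positive measure on $\mathbb R$ that is not concentrated at one point. The interior $\mathbb J$ of the real domain of $L$ is assumed non-empty. Then $L$ is holomorphic on $\mathbb J+i\mathbb R$, and $\psi''>0$ on $\mathbb J$. On the convex set $\mathbb O$ of matrices with spectrum in $\mathbb J$, put

$$\Psi(\boldsymbol\Theta)\doteq\mathrm{Tr}\,\psi(\boldsymbol\Theta),\qquad D_\psi(\boldsymbol\Theta\|\mathbf X)\doteq\Psi(\boldsymbol\Theta)-\Psi(\mathbf X)-\mathrm{Tr}\big((\boldsymbol\Theta-\mathbf X)\psi'(\mathbf X)\big).$$

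For small $\mathbf H$, the argument principle and an integration by parts give

$$\Psi(\boldsymbol\Theta+\mathbf H)-\Psi(\boldsymbol\Theta)=-\frac1{2\pi i}\oint\psi'(z)\log\frac{\det(z\mathbf I-\boldsymbol\Theta-\mathbf H)}{\det(z\mathbf I-\boldsymbol\Theta)}\,\mathrm dz,\tag{2}$$

along small circles around the eigenvalues of $\boldsymbol\Theta$. When $\boldsymbol\Theta=\mathrm{diag}(\theta_i)$, expanding the logarithm yields the classical formula

$$\mathrm D^k\Psi(\boldsymbol\Theta)[\mathbf H,\dots,\mathbf H]=(k-1)!\sum_{i_1,\dots,i_k}\psi'[\theta_{i_1},\dots,\theta_{i_k}]\,h_{i_1i_2}\cdots h_{i_ki_1},\tag{3}$$

where $\psi'[\cdots]$ is a divided difference. The case $k=2$ defines the *local norm*

$$\|\mathbf H\|_{\boldsymbol\Theta}^2\doteq \mathrm D^2\Psi(\boldsymbol\Theta)[\mathbf H,\mathbf H]=\sum_{i,j}\psi'[\theta_i,\theta_j]\,|h_{ij}|^2 .$$

Let $\ell\doteq(\psi'')^{-1/2}$ and $K\ge1$. We call $\psi$ *$K$-regular* if, for all $x\in\mathbb J$ and $y\in\mathbb R$,

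$$|\ell'(x)|\le K,\qquad \ell(x)\le K\,\mathrm{dist}(x,\partial\mathbb J),\tag{4}$$

$$|L(x+iy)|\le L(x)\,\big(1+y^2\psi''(x)\big)^{-1/K}.\tag{5}$$

The second inequality in (4) forces $\psi\to\infty$ at any finite end of $\mathbb J$. The next two lemmas carry (4) and (5) over to matrices of every size.

**Lemma 1.** *Let $\psi$ be $K$-regular, $\kappa\doteq4K$ and $\boldsymbol\Theta\in\mathbb O$. For all $\mathbf H,\mathbf B$,*

$$|\mathrm D^3\Psi(\boldsymbol\Theta)[\mathbf H,\mathbf B,\mathbf B]|\le2\kappa\|\mathbf H\|_{\boldsymbol\Theta}\|\mathbf B\|_{\boldsymbol\Theta}^2.\tag{6}$$

*If $\|\mathbf H\|_{\boldsymbol\Theta}\le\rho\doteq1/(2\kappa)$, then $\boldsymbol\Theta+\mathbf H\in\mathbb O$ and*

$$\tfrac12\|\mathbf B\|_{\boldsymbol\Theta}\le\|\mathbf B\|_{\boldsymbol\Theta+\mathbf H}\le2\|\mathbf B\|_{\boldsymbol\Theta}.\tag{7}$$

*Proof.* We first show that

$$|\psi'[x,y,z]|\le4K\sqrt{\psi'[x,y]\,\psi'[y,z]\,\psi'[x,z]}.\tag{8}$$

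By symmetry and continuity, we may take $x<y<z$. Put $h=y-x$, $k=z-y$, $p=\psi'[x,y]$ and $q=\psi'[y,z]$. After a reflection, we may assume $p\ge q$. Define

$$\sigma^2\doteq(h+k)(hp+kq)=(h+k)^2\psi'[x,z],\qquad u\doteq k/\ell(y),\qquad w\doteq hp\,\ell(y).$$

The function $\ell$ is $K$-Lipschitz. So is $1/\ell$ as a function of the variable $\psi'$, its derivative in that variable being $-\ell'$. Hence

$$kq\ge\int_0^k\frac{\mathrm ds}{(\ell(y)+Ks)^2}=\frac{k}{\ell(y)^2(1+Ku)},\qquad h\ge\int_0^{hp}\frac{\mathrm ds}{(\ell(y)^{-1}+Ks)^2}=\frac{hp\,\ell(y)^2}{1+Kw}.$$

It follows that $\sigma^2\ge k^2q\ge u^2/(1+Ku)$ and $\sigma^2\ge h^2p\ge w^2/(1+Kw)$. Thus $u,w\le\sigma+K\sigma^2$. Since also $uw=hkp\le\sigma^2$,

$$p/q\le(1+Ku)(1+Kw)\le1+2K\sigma+3K^2\sigma^2\le(1+2K\sigma)^2.$$

So $(p-q)/\sqrt{pq}\le2(\sqrt{p/q}-1)\le4K\sigma$, which is (8).

Now diagonalize $\boldsymbol\Theta$, and let $\mathbf M$ have entries $\psi'[\theta_i,\theta_j]^{1/2}|h_{ij}|$. By (3) and (8),

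$$|\mathrm D^3\Psi(\boldsymbol\Theta)[\mathbf H,\mathbf H,\mathbf H]|\le8K\,\mathrm{Tr}\,\mathbf M^3\le8K(\mathrm{Tr}\,\mathbf M^2)^{3/2}=2\kappa\|\mathbf H\|_{\boldsymbol\Theta}^3 .$$

Moreover, $\Psi\to\infty$ at the boundary of $\mathbb O$. Thus $\kappa^2\Psi$ is strongly self-concordant. Statements (6) and (7) are the polarization inequality and the Dikin ellipsoid theorem for such functions [14, Sect. 2.1]. □

**Lemma 2.** *Let $\psi$ be $K$-regular. There is $\gamma\in(0,1]$, depending only on $K$, such that for all $\boldsymbol\Theta\in\mathbb O$ and all $\mathbf H$,*

$$|\det L(\boldsymbol\Theta+i\mathbf H)|\le e^{\Psi(\boldsymbol\Theta)}\big(1+\|\mathbf H\|_{\boldsymbol\Theta}^2\big)^{-\gamma}.$$

*Proof.* Work in an orthonormal basis in which $\boldsymbol\Theta+i\mathbf H$ is triangular. Let $\mathbf X$ and $\mathbf Y$ be the diagonal parts of $\boldsymbol\Theta$ and $\mathbf H$. The eigenvalues $x_j+iy_j$ of $\boldsymbol\Theta+i\mathbf H$ lie in $\mathbb J+i\mathbb R$. Triangularity forces corresponding off-diagonal entries of $\boldsymbol\Theta$ and $\mathbf H$ to have equal moduli, so

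$$\|\mathbf H\|_{\mathbf X}^2=\|\mathbf Y\|_{\mathbf X}^2+\|\boldsymbol\Theta-\mathbf X\|_{\mathbf X}^2.\tag{9}$$

As $\boldsymbol\Theta-\mathbf X$ has zero diagonal, $\delta\doteq D_\psi(\boldsymbol\Theta\|\mathbf X)$ equals $\Psi(\boldsymbol\Theta)-\Psi(\mathbf X)$. Multiplying (5) over the eigenvalues gives

$$|\det L(\boldsymbol\Theta+i\mathbf H)|\le e^{\Psi(\boldsymbol\Theta)-E},\qquad E\doteq\delta+K^{-1}\log(1+\|\mathbf Y\|_{\mathbf X}^2).$$

We must bound $\|\mathbf H\|_{\boldsymbol\Theta}$ in terms of $E$. Let $\mathbf X_s=\mathbf X+s(\boldsymbol\Theta-\mathbf X)$ and $\varphi(s)=\|\boldsymbol\Theta-\mathbf X\|_{\mathbf X_s}$. Taylor's formula gives $\delta=\int_0^1(1-s)\varphi^2$, and (6) gives $|\varphi'|\le\kappa\varphi^2$. By integration by parts and the Cauchy–Schwarz inequality,

$$\varphi(0)=2\int_0^1(1-s)\varphi-\int_0^1(1-s)^2\varphi'\le\sqrt{2\delta}+\kappa\delta,$$

$$\int_0^1\varphi=\varphi(0)+\int_0^1(1-s)\varphi'\le\sqrt{2\delta}+2\kappa\delta.$$

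By (6) again, $\|\mathbf H\|_{\boldsymbol\Theta}\le\exp(\kappa\int_0^1\varphi)\|\mathbf H\|_{\mathbf X}$. Together with (9), this yields

$$\|\mathbf H\|_{\boldsymbol\Theta}^2\le Q(E)\doteq e^{2\kappa(\sqrt{2E}+2\kappa E)}\Big(e^{KE}-1+(\sqrt{2E}+\kappa E)^2\Big).$$

We have $Q(E)=O(E)$ at zero and $\log Q(E)=O(E)$ at infinity. Hence $\log(1+Q(E))\le E/\gamma$ for a suitable $\gamma=\gamma(K)$. □

## 3 Mean-Divergence Markets at Long Horizons

Fix $\boldsymbol\Theta\in\mathbb O$ and allocations $\mathbf A_1,\dots,\mathbf A_r$. We allow short sales, so that allocations are arbitrary Hermitian matrices. Put $\mathbf A(\boldsymbol t)\doteq\sum_jt_j\mathbf A_j$ and $\mathbb D\doteq\{\boldsymbol t\in\mathbb R^r:\boldsymbol\Theta+\mathbf A(\boldsymbol t)\in\mathbb O\}$.

A *market at horizon $\tau$* is a random vector satisfying (1) on $\mathbb D$. It suffices to check (1) near the origin. Indeed, its right-hand side is real analytic on $\mathbb D$, whereas the Laplace transform of a positive measure on a line is singular at any finite end of its interval of convergence [23]. We say that $\mathrm M_r(\tau)$ holds if a market exists for every size $d$, every $\boldsymbol\Theta$ and every $r$ allocations.

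In a market, the portfolio $\mathbf A=\mathbf A(\boldsymbol t)$ earns $\omega_{\mathbf A}=\langle\boldsymbol t,\boldsymbol\omega\rangle$. For a risk aversion $a$ with $\boldsymbol\Theta-a\mathbf A\in\mathbb O$, its premium is

$$\mathrm E\,\omega_{\mathbf A}+\frac1a\log\mathrm E\,e^{-a\omega_{\mathbf A}}=\frac\tau a\,D_\psi(\boldsymbol\Theta-a\mathbf A\|\boldsymbol\Theta),$$

which is the formula of [15, Theorem 1]. We first show that the smallest matrix model already forces regularity.

**Lemma 3.** *Suppose that $e^\Psi$, restricted to the real symmetric $2\times2$ matrices in $\mathbb O$, is the Laplace transform of a positive measure. Then $\psi$ is $K_0$-regular, for an absolute constant $K_0$.*

*Proof.* Here $c,C>0$ are absolute constants that may change from line to line. Fix $\theta\in\mathbb J$, tilt the measure by $\theta\mathbf I$, and normalize it. This gives a random matrix $\mathbf W$, whose Laplace transform shows that it is orthogonally invariant with independent diagonal entries.

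The diagonal entries $X,Y$ of $\ell(\theta)(\mathbf W-\psi'(\theta)\mathbf I)$ are independent and identically distributed, with mean $0$ and variance $1$. If $S\pm R$ are the eigenvalues of this matrix, with $R\ge0$, invariance lets us write

$$X=S+R\cos\phi,\qquad Y=S-R\cos\phi,$$

where $\phi$ is uniform on $[0,\pi]$ and independent of $(S,R)$. The variable $\cos\phi$ falls in any interval of length $h$ with probability at most $\sqrt h$. For $h\le2$, it falls in $[1-h,1]$ with probability at least $\sqrt h/3$.

*Tails.* Let $b=256$ and $u\ge b+2$. The event $\{X>u,\ |Y|\le2\}$ implies $S+R>u$ and $2R\ge b$. For such $(S,R)$,

$$\Pr(|Y|\le2\mid S,R)\le2/\sqrt R,\qquad\Pr(X>u-b\mid S,R)\ge\sqrt{b/R}\,/3.$$

By independence and Chebyshev's inequality, $\frac34\Pr(X>u)\le\frac6{\sqrt b}\Pr(X>u-b)$. In other words, $\Pr(X>u)\le\frac12\Pr(X>u-b)$. The same holds for $-X$, so $\mathrm Ee^{c|X|}\le C$. Hence $\mathrm{dist}(\theta,\partial\mathbb J)\ge c\,\ell(\theta)$ and $2|\ell'(\theta)|=|\mathrm EX^3|\le C$. This proves (4).

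*Characteristic function.* Since $\mathrm EY^4\le C$, the Paley–Zygmund inequality gives $\Pr(|Y-x|>1/2)\ge c$ for every $x$. In particular, $\Pr(R\ge1/4)\ge c$. For $\varepsilon\le1/4$, independence gives

$$c\Pr(|X-x|\le\varepsilon)\le\Pr(|X-x|\le\varepsilon,\ R\ge1/8)\le4\sqrt\varepsilon.$$

Therefore $\Pr(R\le\varepsilon)\le\Pr(|X-Y|\le2\varepsilon)\le C\sqrt\varepsilon$ for all $\varepsilon>0$.

Now $|\mathrm Ee^{iyX}|^2=\mathrm E\,J_0(2yR)$, and the Bessel function satisfies $J_0(v)\le1-c\min(v^2,1)$ and $|J_0(v)|\le C|v|^{-1/2}$. The first bound gives $|\mathrm Ee^{iyX}|^2\le1-c\min(y^2,1)$. The second, after splitting at $R=|y|^{-1/2}$, gives $|\mathrm Ee^{iyX}|^2\le C|y|^{-1/4}$. Together they imply $|\mathrm Ee^{iyX}|\le(1+y^2)^{-c}$, which is (5). □

The next lemma is the source of the linear rate. For a homogeneous polynomial $P$ on $\mathbb C^r$, let $\|P\|$ be its maximum modulus on the *complex* unit ball.

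**Lemma 4.** *Let $\gamma,\varrho\in(0,1]$. Let $\chi:\mathbb R^r\to\mathbb C$ be continuous, with $\chi(-\boldsymbol y)=\overline{\chi(\boldsymbol y)}$ and $|\chi(\boldsymbol y)|\le(1+|\boldsymbol y|^2)^{-\gamma}$. Suppose that, for $|\boldsymbol y|<\varrho$,*

$$\chi(\boldsymbol y)=\exp\big(-|\boldsymbol y|^2/2-V(\boldsymbol y)\big),\qquad V=\sum_{j\ge3}V_j,$$

*where $V_j$ is a homogeneous polynomial of degree $j$ and $\|V_j\|\le\varrho^{-j}$. Then $\int_{\mathbb R^r}\chi^n>0$ for all integers $n\ge Cr$, where $C$ depends only on $\gamma$ and $\varrho$.*

*Proof.* *Step 1: derivatives of polynomials.* Let $P$ be homogeneous of degree $k\ge1$ with $\|P\|\le1$, and let $\boldsymbol z,\boldsymbol e$ be complex unit vectors. Cauchy's estimate for $h\mapsto P(\boldsymbol z+h\boldsymbol e)$ on $|h|=1/k$ gives $|\partial_{\boldsymbol e}P(\boldsymbol z)|\le3k$ and $|\partial_{\boldsymbol e}^2P(\boldsymbol z)|\le6k^2$.

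If $\boldsymbol e$ is real and orthogonal to $\mathrm{Re}\,\boldsymbol z$ and $\mathrm{Im}\,\boldsymbol z$, then $|\boldsymbol z+h\boldsymbol e|^2=1+|h|^2$. We may then use $|h|=k^{-1/2}$, and get $|\partial_{\boldsymbol e}^2P(\boldsymbol z)|\le4k$. Some orthonormal basis of $\mathbb R^r$ has at most two vectors that are not of this kind. Computing the Laplacian $\Delta$ in that basis, we obtain

$$\|\Delta P\|\le12k(k+r),\qquad\|\langle\nabla V_j,\nabla P\rangle\|\le9jk\varrho^{-j}.\tag{10}$$

*Step 2: the mass controls all moments.* Fix $\varepsilon\in(0,\varrho/4)$, depending only on $\gamma$ and $\varrho$, such that

$$\sum_{j\ge3}j\varrho^{-j}(2\varepsilon)^{j-2}\le\gamma/384.\tag{11}$$

Put $N\doteq n\varepsilon^2/24$. By choosing $C$, we can make $N/r$ exceed any constant depending on $\gamma$ and $\varrho$; in particular, $N\ge r$. Let $\mathbb B$ be the real ball of radius $\varepsilon$. For $s\in[0,1]$, define

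$$w_s\doteq e^{-n(|\boldsymbol y|^2/2+sV)},\qquad\Lambda_s(P)\doteq\frac1{\mathrm{vol}\,\mathbb B}\int_{\mathbb B}Pw_s,\qquad Z(s)\doteq\Lambda_s(1).$$

The function $Z$ is real, because $V(-\boldsymbol y)=\overline{V(\boldsymbol y)}$. By (11), $|w_s|\le e^{-n|\boldsymbol y|^2/4}$ on $\mathbb B$.

For fixed $s$, let $m_k$ be the supremum of $(2\varepsilon)^{-k}|\Lambda_s(P)|$ over homogeneous $P$ of degree $k$ with $\|P\|\le1$. Then $m_0=|Z(s)|$ and $m_k\le2^{-k}$, so $m\doteq\max_km_k$ is attained. For such a $P$ with $k\ge1$, apply the divergence theorem to $w_s\nabla P$ and use $\langle\boldsymbol y,\nabla P\rangle=kP$:

$$\Lambda_s(P)=\frac{\Lambda_s(\Delta P)}{nk}-\frac sk\sum_{j\ge3}\Lambda_s\big(\langle\nabla V_j,\nabla P\rangle\big)-\frac1{n\varepsilon\,\mathrm{vol}\,\mathbb B}\int_{\partial\mathbb B}Pw_s.$$

The area of $\partial\mathbb B$ is $(r/\varepsilon)\,\mathrm{vol}\,\mathbb B$. For $1\le k\le N$, (10) and (11) therefore give

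$$m_k\le\Big(\frac{k+r}{8N}+\frac{9\gamma}{384}\Big)m+\frac r{24N}e^{-6N}\le\frac m2+\frac{e^{-6N}}{24}.$$

Whether the maximum $m$ is attained at $k=0$, at $1\le k\le N$ or at $k>N$, we conclude that $m\le\max(|Z(s)|,2^{-N})$.

*Step 3: the mass stays positive.* By (11) and Step 2,

$$|Z'(s)|=n|\Lambda_s(V)|\le nm\sum_{j\ge3}(2\varepsilon/\varrho)^j\le\frac{\gamma N}4\max\big(|Z(s)|,2^{-N}\big).$$

Restricting the integral to the ball of radius $\varepsilon\sqrt{\gamma/96}$ shows that

$$Z(0)\ge(\gamma/96)^{r/2}e^{-\gamma N/8}\ge e^{-\gamma N/4}$$

when $N/r$ is large. As long as $Z\ge2^{-N}$, Grönwall's inequality gives $Z(s)\ge e^{-\gamma N/2}$. This exceeds $2^{-N}$, so the bound persists up to $s=1$.

Finally, when $\gamma n\ge2r$,

$$\frac1{\mathrm{vol}\,\mathbb B}\int_{|\boldsymbol y|>\varepsilon}|\chi|^n\le\frac{(1+\varepsilon^2)^{-\gamma n/2}}{\mathrm{vol}\,\mathbb B}\int_{|\boldsymbol y|>\varepsilon}|\boldsymbol y|^{-2r}\,\mathrm d\boldsymbol y\le e^{-6\gamma N}\varepsilon^{-2r}.$$

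For large $N/r$, this is smaller than $e^{-\gamma N/2}\le Z(1)$. □

We can now build the market.

**Theorem 1.** *Let $\psi$ be $K$-regular. There is $C$, depending only on $K$, such that $\mathrm M_r(n)$ holds for all $r$ and all integers $n\ge Cr$. Moreover, the wealths can be written $\omega_j=\mathrm{Tr}(\mathbf A_j\mathbf W)$, for a random matrix $\mathbf W$ such that the spectrum of $\mathbf W/n$ lies in the convex hull of the support of $\mu$. If $\boldsymbol\Theta$ and the $\mathbf A_j$ are real, so is $\mathbf W$.*

*Proof.* We may assume that the $\mathbf A_j$ are linearly independent. The function $F(\boldsymbol z)\doteq\det L(\boldsymbol\Theta+\mathbf A(\boldsymbol z))$ is holomorphic on $\mathbb D+i\mathbb R^r$. On $\mathbb D$, the function $f\doteq\log F$ has a positive definite Hessian. For $\boldsymbol t\in\mathbb D$, put

$$p(\boldsymbol\omega)\doteq(2\pi)^{-r}\int_{\mathbb R^r}F(\boldsymbol t+i\boldsymbol y)^n\,e^{-\langle\boldsymbol t+i\boldsymbol y,\boldsymbol\omega\rangle}\,\mathrm d\boldsymbol y.$$

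If $\gamma n\ge r$, Lemma 2 shows that the integrand is $O(|\boldsymbol y|^{-2r})$, locally uniformly in $\boldsymbol t$. By Cauchy's theorem, $p$ does not depend on $\boldsymbol t$. We find its sign by choosing $\boldsymbol t$ according to $\boldsymbol\omega$.

**Case 1:** $\boldsymbol\omega=n\nabla f(\boldsymbol t)$ for some $\boldsymbol t\in\mathbb D$. Let $\mathbf S=(\nabla^2f(\boldsymbol t))^{-1/2}$ and

$$G(\boldsymbol z)\doteq F(\boldsymbol t+\mathbf S\boldsymbol z)\,e^{-\langle\nabla f(\boldsymbol t),\mathbf S\boldsymbol z\rangle}/F(\boldsymbol t).$$

Then $p(\boldsymbol\omega)$ is a positive multiple of $\int G(i\boldsymbol y)^n\,\mathrm d\boldsymbol y$. Lemma 2 gives $|G(i\boldsymbol y)|\le(1+|\boldsymbol y|^2)^{-\gamma}$. On the complex ball $|\boldsymbol z|\le\rho$, Lemma 2 and (7) give

$$|G(\boldsymbol z)|\le G(\mathrm{Re}\,\boldsymbol z)\le e^{2\rho^2}\le2.$$

By Schwarz' lemma, $|G-1|\le1/2$ on the ball of radius $\varrho\doteq\rho/6$, and so $|\log G|\le1$ there. The Taylor series of $\log G$ starts with $\langle\boldsymbol z,\boldsymbol z\rangle/2$. By Cauchy's estimate, its homogeneous part of degree $j$ has norm at most $\varrho^{-j}$. Lemma 4 applies to $\chi(\boldsymbol y)=G(i\boldsymbol y)$ and shows that $p(\boldsymbol\omega)>0$.

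**Case 2:** $g\doteq f-\langle\cdot,\boldsymbol\omega\rangle/n$ has no critical point in $\mathbb D$. By Lemma 2, for every $\boldsymbol t\in\mathbb D$,

$$|p(\boldsymbol\omega)|\le c_{n,r}\,e^{ng(\boldsymbol t)}\det(\nabla^2g(\boldsymbol t))^{-1/2},\tag{12}$$

where $c_{n,r}$ does not depend on $\boldsymbol t$. The closed ellipsoid of center $\boldsymbol t$ and radius $\rho$ in the local norm lies in $\mathbb D$. On it, $\nabla^2g\succeq\frac14\nabla^2g(\boldsymbol t)$ by (7). The minimum of $g$ over the ellipsoid is attained at a boundary point $\boldsymbol t'$, and strong convexity gives $g(\boldsymbol t')\le g(\boldsymbol t)-\rho^2/8$.

Replacing $\boldsymbol t$ by $\boldsymbol t'$ thus multiplies the right-hand side of (12) by at most $2^re^{-n\rho^2/8}$. This factor is below $1/2$ when $C$ is large. Iterating, we get $p(\boldsymbol\omega)=0$.

Hence $p\ge0$. If a continuous integrable function has a non-negative Fourier transform, that transform is integrable and the inversion formula holds [22, Chap. I]. Therefore $\int e^{\langle\boldsymbol t,\boldsymbol\omega\rangle}p(\boldsymbol\omega)\,\mathrm d\boldsymbol\omega=F(\boldsymbol t)^n$ on $\mathbb D$, and $p/F(\boldsymbol 0)^n$ is the density of a market.

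By Case 2, almost surely $\boldsymbol\omega=n\nabla f(\boldsymbol t)$ for a unique $\boldsymbol t$, which depends continuously on $\boldsymbol\omega$. Take $\mathbf W=n\psi'(\boldsymbol\Theta+\mathbf A(\boldsymbol t))$. The claim on the spectrum holds because each value of $\psi'$ is the mean of a tilt of $\mu$. □

In particular, if scalar returns are at least $-1$, then so are the eigenvalues of the average return $\mathbf W/n$, in keeping with the constraint of [15]. The next theorem identifies the laws to which Theorem 1 applies.

**Theorem 2.** *The following are equivalent.*

1. *Some convolution power of $\mu$ has a log-concave density.*
2. *For some integer $n\ge1$, $e^{n\Psi}$ is the Laplace transform of a positive measure on real symmetric $2\times2$ matrices.*
3. *$\psi$ is $K$-regular for some $K$.*
4. *There is $C$ such that $\mathrm M_r(n)$ holds for all $r$ and all integers $n\ge Cr$.*

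*If $\mu$ itself has a log-concave density, then $C$ can be taken to be an absolute constant.*

*Proof.* After a tilt, we may assume that $0\in\mathbb J$ and that $\mu$ is a probability. The first and last implications below are essentially the $2\times2$ case of [8, Theorem 2.9]; we give direct arguments.

*1 implies 2.* Let $X,Y$ be independent with log-concave law $\mu^{*n}$. Given $S=(X+Y)/2$, the variable $(X-Y)/2$ has an even log-concave density. Its law is thus a mixture of uniform laws on intervals $[-R,R]$. Let $\boldsymbol\xi$ be an independent uniform point on the unit sphere of $\mathbb R^3$, so that $\xi_1$ is uniform on $[-1,1]$. The matrix

$$\begin{pmatrix}S+R\xi_1&R\xi_2\\R\xi_2&S-R\xi_1\end{pmatrix}$$

is orthogonally invariant, and its diagonal has the law of $(X,Y)$. Its Laplace transform is therefore $e^{n\Psi}$.

*2 implies 3.* By Lemma 3, $n\psi$ is $K_0$-regular. Hence $\psi$ is $nK_0$-regular.

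*3 implies 4.* This is Theorem 1. When $\mu$ is log-concave we have $n=1$ above, so $C$ is absolute.

*4 implies 1.* Taking $r=3$ gives 2, hence 3. By (5), $\mu^{*n}$ has a continuous density $q$ for large $n$. Taking $r=4$ and $\boldsymbol\Theta=\mathbf 0$ gives, for large $n$, a unitarily invariant $2\times2$ matrix whose diagonal entries $X,Y$ are independent with density $q$.

Given its eigenvalues, $X-Y$ is uniform on a centered interval. So $v\mapsto q(s+v)q(s-v)$ is non-increasing on $[0,\infty)$ for almost every $s$, and for every $s$ by continuity. Thus $q(s)^2\ge q(s+v)q(s-v)$, and $q$ is log-concave. □

## 4 Diversification in the Mean-Divergence Model

Each portfolio can have a law of wealth even when no joint law exists. Nothing then guarantees that mixing two portfolios reduces risk.

We say that the model *rewards diversification at horizon $\tau$* if two conditions hold, for every $d$ and every real $\boldsymbol\Theta\in\mathbb O$. First, each real positive definite $\mathbf A$ has a wealth $\omega_{\mathbf A}$ satisfying (1) with $r=1$. Second, the shortfall $\mathbf A\mapsto\mathrm E(b-\omega_{\mathbf A})_+$ is convex on these allocations for each $b\in\mathbb R$. Since $\mathrm E\,\omega_{\mathbf A}$ is linear in $\mathbf A$, the second condition says that expected utility is concave in $\mathbf A$ for every concave utility.

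Clearly $\mathrm M_2(\tau)$ implies this property. By Theorem 2, log-concave returns therefore reward diversification at all integer horizons beyond an absolute constant. Asking for it at *all* horizons is much more restrictive.

We use Löwner's theorem [7]. A smooth function $g$ on $\mathbb J\ni0$ is operator monotone if and only if all the matrices $(g[\theta_i,\theta_j])_{i,j}$ are positive semi-definite. Equivalently,

$$g(x)=g(0)+\int\frac x{1-\alpha x}\,\nu(\mathrm d\alpha)\tag{13}$$

for a finite positive measure $\nu$ on the compact interval $\{\alpha:\alpha x<1\text{ for all }x\in\mathbb J\}$.

**Theorem 3.** *The following are equivalent.*

1. *$\mathrm M_2(\tau)$ holds for every $\tau>0$.*
2. *The model rewards diversification at every horizon $\tau>0$.*
3. *$\psi'$ is operator monotone on $\mathbb J$.*

*Proof.* We again assume that $0\in\mathbb J$ and that $\mu$ is a probability. We have seen that 1 implies 2.

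*2 implies 3.* Since the mean is linear, $\mathrm E(\omega_{\mathbf A}-b)_+$ is also convex in $\mathbf A$. The identity

$$x^4=12\int_0^\infty b^2\big((x-b)_++(-b-x)_+\big)\,\mathrm db$$

shows that $\mathrm E\,\omega_{\mathbf A}^4$ is convex. As $\tau\to0$, $\tau^{-1}\mathrm E\,\omega_{\mathbf A}^4$ tends to the quartic form (3), with $k=4$ and $\mathbf H=\mathbf A$. The Hessian of this form is thus non-negative at every positive definite $\mathbf A$, and by continuity at every semi-definite one.

Take $\boldsymbol\Theta=\mathrm{diag}(0,0,\theta_1,\dots,\theta_m)$ and

$$\boldsymbol e=(1,0,\dots,0),\qquad\boldsymbol u=(0,\lambda,1,\dots,1),\qquad\boldsymbol v=(0,0,v_1,\dots,v_m).$$

Put $\mathbf H=\boldsymbol u\boldsymbol u^\top+\varepsilon(\boldsymbol e\boldsymbol v^\top+\boldsymbol v\boldsymbol e^\top)$ in (3). The coefficient of $\varepsilon^2$ comes from the cycles that visit the first index exactly once. It equals

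$$24\lambda^2\sum_{i,j}v_iv_j\,\psi'[0,0,\theta_i,\theta_j]$$

plus a term independent of $\lambda$. Letting $\lambda\to\infty$, we see that the sum is non-negative. So $x\mapsto\psi'[0,0,x]$ has the form (13), and for some real $\beta$,

$$q(z)\doteq\psi'[0,z]=\psi''(0)+\beta z+\int\frac{z^2}{1-\alpha z}\,\nu(\mathrm d\alpha).\tag{14}$$

The case $d=1$ of the hypothesis shows that $\mu$ is infinitely divisible. By Kolmogorov's formula, $\psi''(z)=\int e^{zs}\eta(\mathrm ds)$ on $\mathbb J+i\mathbb R$, for a finite positive measure $\eta$. Hence (14) holds on this strip, and

$$q(iy)=\int\frac{e^{iys}-1}{iys}\,\eta(\mathrm ds)\longrightarrow\eta(\{0\})\qquad(y\to\infty).$$

Taking real parts in (14), monotone convergence gives $\int\alpha^{-2}\,\mathrm d\nu=\psi''(0)-\eta(\{0\})<\infty$. We may then rewrite (14) as

$$q(z)=\eta(\{0\})+\beta'z+\int\frac{\alpha^{-2}}{1-\alpha z}\,\nu(\mathrm d\alpha).$$

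Since $q$ is bounded on the imaginary axis, $\beta'=0$. Thus $\psi'(x)=\psi'(0)+xq(x)$ has the form (13).

*3 implies 1.* By (13), up to an affine term,

$$\psi(x)=\int\frac{-\log(1-\alpha x)-\alpha x}{\alpha^2}\,\nu(\mathrm d\alpha),$$

where the integrand is $x^2/2$ at $\alpha=0$. Cumulant functions are stable under sums, and under finite pointwise limits near the origin. So it suffices to treat a single $\alpha$, at all horizons. The case $\alpha=0$ is Gaussian.

For $\alpha\ne0$, put $\mathbf B_j=\alpha(\mathbf I-\alpha\boldsymbol\Theta)^{-1/2}\mathbf A_j(\mathbf I-\alpha\boldsymbol\Theta)^{-1/2}$. Up to a linear term and a positive factor, the right-hand side of (1) is, for small $\boldsymbol t$,

$$\sum_{k\ge2}\frac1k\mathrm{Tr}(t_1\mathbf B_1+t_2\mathbf B_2)^k.\tag{15}$$

Heinävaara's theorem [11, Theorem 1.4] provides a positive measure $\zeta$ on $\mathbb R^2$ such that

$$\mathrm{Tr}(t_1\mathbf B_1+t_2\mathbf B_2)^k=k(k+1)\int\langle\boldsymbol t,\boldsymbol\xi\rangle^k\,\zeta(\mathrm d\boldsymbol\xi)$$

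for all $\boldsymbol t$ and all integers $k\ge1$. The even values of $k$ show that $\zeta$ has bounded support and a finite second moment. Near the origin, (15) therefore equals

$$\int\!\!\int_0^\infty\big(e^{s\langle\boldsymbol t,\boldsymbol\xi\rangle}-1-s\langle\boldsymbol t,\boldsymbol\xi\rangle\big)\,se^{-s}\,\mathrm ds\,\zeta(\mathrm d\boldsymbol\xi).$$

This is a Lévy–Khintchine exponent, so each of its positive multiples is a cumulant function. □

The laws with operator monotone $\psi'$ are Thorin's extended generalized gamma convolutions [4]. They include the variance-gamma and normal inverse Gaussian laws. They include no non-Gaussian law with $\mathbb J=\mathbb R$, since (13) then forces $\psi'$ to be affine.

## 5 Discussion

Two questions remain: whether the horizon $Cr$ can be shortened, and where the usual divergences stand. Operator monotonicity appears again in the first.

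**Theorem 4.** *Suppose that $\psi'$ is not operator monotone. There is $c>0$ such that, for all integers $n,r\ge1$, $\mathrm M_r(n)$ implies $n\ge cr$.*

*Proof.* Choose distinct $\theta_0,\dots,\theta_k\in\mathbb J$ such that $(\psi'[\theta_i,\theta_j])_{i,j}$ is not positive semi-definite. Let $\boldsymbol\Theta$ be diagonal, with $\theta_0$ appearing once, at index $0$, and each other $\theta_j$ appearing $m$ times. Take the $km+1$ allocations $\boldsymbol e_0\boldsymbol e_0^\top$ and $\boldsymbol e_0\boldsymbol e_l^\top+\boldsymbol e_l\boldsymbol e_0^\top$, for $1\le l\le km$.

Split $\boldsymbol t$ into $t_0$ and blocks $\boldsymbol t^{(j)}\in\mathbb R^m$, and set $u_0=t_0$ and $u_j=|\boldsymbol t^{(j)}|^2$. The ratio of determinants in (2) is $1-h(z)$, where

$$h(z)=\frac{u_0}{z-\theta_0}+\sum_{j=1}^k\frac{u_j}{(z-\theta_0)(z-\theta_j)}=\sum_{j=0}^k\frac{v_j}{z-\theta_j}.$$

The linear map $\boldsymbol u\mapsto\boldsymbol v$ is invertible. The right-hand side of (1) is $nG(\boldsymbol u)$, where

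$$G(\boldsymbol u)\doteq-\frac1{2\pi i}\oint\psi'(z)\log(1-h(z))\,\mathrm dz$$

does not depend on $m$. The Hessian form of $G$ at the origin is

$$\frac1{2\pi i}\oint\psi'(z)h(z)^2\,\mathrm dz=\sum_{i,j}v_iv_j\,\psi'[\theta_i,\theta_j].$$

So $\nabla^2G(\boldsymbol 0)$ has a negative eigenvalue.

Suppose that a market $\boldsymbol\omega$ exists at horizon $n$. Put $Y_0=\omega_0$ and $Y_j=|\boldsymbol\omega^{(j)}|^2/(2m)$. Their moments are found by applying $\partial_{t_0}$ and the Laplacians of the blocks to $F=e^{nG}$. On $\mathbb R^m$ we have $\Delta|\boldsymbol t|^2=2m$ and $\Delta^2|\boldsymbol t|^4=8m(m+2)$. Hence

$$\mathrm{Cov}(Y_0,\dots,Y_k)=n\nabla^2G(\boldsymbol 0)+\frac2m\,\mathrm{diag}\big(0,\partial_{u_1}^2F(\boldsymbol 0),\dots,\partial_{u_k}^2F(\boldsymbol 0)\big).$$

The last term is $O(n^2/m)$, and a covariance matrix is positive semi-definite. Thus $n\ge c'm$ for some $c'>0$. Take $m=\lfloor(r-1)/k\rfloor$, and decrease the constant to cover $r\le k$. □

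The matrices in this proof are real. Adjoining $\mathbf I$ and changing basis makes the allocations positive definite, at the cost of one more portfolio. For every log-concave law of bounded returns, Theorems 2 and 4 thus fix the critical horizon at $\Theta(r)$.

Table 1 applies the results to generators taken from [15], and to uniform returns.

**Table 1.** Horizons at which every $r$ allocations have a market. "None" refers to integer horizons.

| $\psi$ | Divergence or law | $r=2$ | $r\ge3$ |
|---|---|---|---|
| $x^2$ | Mahalanobis | all | all |
| $-\log x$ | logdet | all | all integers |
| $x\log x-x$ | von Neumann | all | none |
| $x\log x+(1-x)\log(1-x)$ | binary quantum entropy | all | none |
| $x^p$, $1<p<2$ | stable | all | none |
| $-\sqrt{1-x^2}$ | normal inverse Gaussian | all | none |
| $e^x$ and $\log(1+e^x)$ | Poisson and Bernoulli | none | none |
| $\log(\sinh(x)/x)$ | uniform | all large integers | threshold of order $r$ |

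The first two rows have Gaussian and complex Wishart markets. In the first six rows $\psi'$ is operator monotone, so Theorem 3 applies. In rows three to six, $\psi$ stays bounded at a finite end of $\mathbb J$. This contradicts (4), so Theorem 2 excludes three portfolios.

For the lattice laws, take $\boldsymbol\Theta=\mathbf 0$ and the two real Pauli matrices. A market would be rotation invariant in the plane. Its first coordinate, a difference of two independent lattice variables, would have atoms away from the origin, which is impossible. In particular, Theorem 1 does not contain Stahl's theorem, whose generator admits one portfolio but not two.

## 6 Conclusion

For log-concave returns, the mean-divergence premium is the premium of an actual market once the horizon is a fixed multiple of the number of traded portfolios. The size of the matrices plays no role. We have characterized all generators with this property, and shown that the linear rate cannot be improved outside Löwner's class. That class is also the one in which diversification pays at every horizon.

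The market that we build depends on the span of the traded portfolios, as it must in general. We have not tried to optimize the constant $C$, and we do not know whether one period suffices for two portfolios with log-concave returns. The rate for regular generators with operator monotone derivative also remains open. For the logdet generator at non-integer horizons, Gindikin's theorem gives a lower bound of order $\sqrt r$, and it would be interesting to know whether it is attained.

## References

1. Banerjee, A., Merugu, S., Dhillon, I., Ghosh, J.: Clustering with Bregman divergences. J. Mach. Learn. Res. **6**, 1705–1749 (2005)
2. Barvinok, A., Rudelson, M.: When a system of real quadratic equations has a solution. Adv. Math. **403**, 108391 (2022)
3. Bessis, D., Moussa, P., Villani, M.: Monotonic converging variational approximations to the functional integrals in quantum statistical mechanics. J. Math. Phys. **16**, 2318–2325 (1975)
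4. Bondesson, L.: Generalized Gamma Convolutions and Related Classes of Distributions and Densities. Springer, New York (1992)
5. Daniels, H.E.: Saddlepoint approximations in statistics. Ann. Math. Stat. **25**, 631–650 (1954)
6. Dinh, T.H., Le, C.T., Vuong, T.D.: Positive planar measures for spectral pinching and the corrected BMV conjecture. arXiv:2610.31851 (2026)
7. Donoghue, W.F.: Monotone Matrix Functions and Analytic Continuation. Springer, Berlin (1974)
8. Förster, Y.-P., Kieburg, M., Kösters, H.: Polynomial ensembles and Pólya frequency functions. J. Theor. Probab. **34** (2021); arXiv:1710.08794
9. Gindikin, S.G.: Invariant generalized functions in homogeneous domains. Funct. Anal. Appl. **9**, 50–52 (1975)
10. Guionnet, A., Maurel-Segala, E.: Combinatorial aspects of matrix models. ALEA **1**, 241–279 (2006)
11. Heinävaara, O.: Tracial joint spectral measures. Invent. Math. (2025); arXiv:2310.03227
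12. Lieb, E.H., Seiringer, R.: Further implications of the Bessis–Moussa–Villani conjecture. J. Stat. Phys. **149**, 86–91 (2012)
13. Markowitz, H.: Portfolio selection. J. Finance **7**, 77–91 (1952)
14. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
15. Nock, R., Magdalou, B., Briys, E., Nielsen, F.: Mining matrix data with Bregman matrix divergences for portfolio selection. In: Nielsen, F., Bhatia, R. (eds.) Matrix Information Geometry, Chap. 15. Springer, Berlin (2013)
16. Olshanski, G., Vershik, A.: Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. Amer. Math. Soc. Transl. Ser. 2 **175**, 137–175 (1996)
17. Paunescu, L., Radulescu, F., Thom, A.: The Bessis Moussa Villani conjecture in finite von Neumann algebras. arXiv:2611.23122 (2026)
18. Pickrell, D.: Mackey analysis of infinite classical motion groups. Pacific J. Math. **150**, 139–166 (1991)
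19. Portnoy, S.: Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann. Stat. **16**, 356–366 (1988)
20. Scott, A.D., Sokal, A.D.: Complete monotonicity for inverse powers of some combinatorially defined polynomials. Acta Math. **213**, 323–392 (2014)
21. Stahl, H.R.: Proof of the BMV conjecture. Acta Math. **211**, 255–290 (2013)
22. Stein, E.M., Weiss, G.: Introduction to Fourier Analysis on Euclidean Spaces. Princeton University Press, Princeton (1971)
23. Widder, D.V.: The Laplace Transform. Princeton University Press, Princeton (1941)
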